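# Horizon-uniform stability of simple recourse power dispatch with several pumped storage plants

Claude

*Autonomous unpublished manuscript*

For a fixed planning horizon, estimated solutions of the simple recourse dispatch model of Gröwe, Römisch and Schultz converge at the rate $n^{-1/2}$ in the sample size $n$. We ask what remains of this when the horizon $T$ is long. Consider $N\ge1$ pumped storage plants of bounded total capacity and at most $K$ contracts or fuel quotas. Let the penalties be bounded, and let the penalty-weighted demand densities be bounded above and away from zero on the feasible range. Then an error $\varepsilon$ in the marginal distribution functions changes hourly generation totals and prices by at most a constant times
$$\min\{\sqrt T\,\varepsilon,\ \varepsilon^{\alpha}\},\qquad \alpha=2^{-(N-1)(K+1)},$$
where the constant does not depend on $T$. For $N\ge2$ lossy plants, large $T$ and small $\varepsilon$, this order is attained by instances with time-dependent output limits and penalized overdispatch. For such fleets and smooth marginals we also find the minimax estimation error, jointly in $n$ and $T$ and up to a constant factor. Kernel estimates attain it. For $n^2\le T\le e^n$ it has the order $(\log T/n)^{\alpha/2}$, even for independent normal demands. If prices stay above a positive floor, Lipschitz stability holds uniformly in $T$ for every $N$.

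**Keywords:** Power dispatch, simple recourse, pumped storage, Hölder stability, minimax estimation.

## 1. Introduction

A dispatch plan computed from load records inherits their sampling error. Storage plants link the hours of the plan, so errors made in many different hours can accumulate in a single one. The present paper determines how far this accumulation can go.

We work with the model of Gröwe, Römisch and Schultz [7], which comprises thermal units, pumped storage plants and energy contracts. Their theorem 3.3 gives the rate $n^{-1/2}$ for solution sets computed from kernel estimates. It rests on a Lipschitz estimate from [11], which in turn was inspired by [12]. The constants depend on the horizon in an unspecified way. For the hourly generation totals, strong convexity gives the factor $\sqrt T$. Neither bound tells us whether the error in a given hour can be kept small uniformly in $T$.

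Under uniform bounds on reservoirs, penalties and densities, the answer is governed by the number of storage plants. Suppose that there are no contracts or quotas. With one plant, the hourly totals are Lipschitz continuous in the demand distribution, uniformly in $T$. With two lossy plants the best uniform Hölder exponent is $1/2$, with three it is $1/4$, and every further plant halves it again. In the presence of $K$ contracts or quotas this exponent is raised to the power $K+1$. No choice of estimator avoids the loss. These are worst-case statements: the extremal instances have long horizons, many prices near zero, and output limits that vary in time, as [7] permits.

The closest earlier bounds that do not depend on problem size are of two kinds. The ripple theorem of Granot and Veinott [6] concerns networks without losses. It has been extended to general separable convex programs [5], but with losses the relevant circuits contain products of efficiencies and can be exponentially unbalanced (cf. [4]). Shin, Anitescu and Zavala [13] prove exponential decay of sensitivity along a graph under uniform second-order and linear independence conditions. We impose no constraint qualification. Multiplier descriptions of optimal storage and the resulting forecast horizons are studied in [2] for one store and in [1] for two lossless stores. The local minimax theories for stochastic programs in [3, 16] keep the dimension fixed. Exponents that are powers of $1/2$ are familiar from Sturm's error bound for linear matrix inequalities [14]. In our setting each single instance is Lipschitz stable, and the exponent appears only when uniformity is required. We know of no earlier result on this exponent or on the corresponding minimax rate.

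Section 2 describes the model. Section 3 contains the stability estimate, and section 4 the instances that attain it. In section 5 both are applied to estimation.

## 2. The model

We call the time intervals $t=1,\dots,T$ hours. Thermal units and contracts are both called units. Unit $i$ has an output $y_t^i$ in a compact interval, which may depend on $t$, and a convex cost $g_t^i:\mathbb R\to\mathbb R$. At most $K$ units are subject to a *quota*
$$\sum_{t\in T_i}y_t^i=\bar c_i\qquad\text{or}\qquad\sum_{t\in T_i}y_t^i\le \bar c_i ,\tag{2.1}$$
where $T_i$ is a set of hours. This covers the contract balances and fuel quotas of [7].

Storage plant $j=1,\dots,N$ has an efficiency $\eta_j\in(0,1]$. Its generation $s_t^j$, pumping $w_t^j$ and stock $V_t^j$ satisfy
$$0\le s_t^j\le\bar s_t^j,\qquad 0\le w_t^j\le\bar w_t^j,\qquad V_t^j=V_{t-1}^j-s_t^j+\eta_jw_t^j\in[0,S_j],\tag{2.2}$$
with $V_0^j$ and $V_T^j$ prescribed. Let $C\ne\emptyset$ be the polytope of feasible schedules $x=(y,s,w)$, and put $g(x)=\sum_{i,t}g_t^i(y_t^i)$. The *tender* in hour $t$ is
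$$\chi_t=[Ax]_t=\sum_iy_t^i+\sum_j(s_t^j-w_t^j).$$
The demand has marginal distribution functions $F_t$ with finite means. With penalties $q_t^\pm\ge0$ and $q_t=q_t^++q_t^-$, the program reads
$$\min\Big\{g(x)+\sum_{t=1}^T\int_{\mathbb R}\big(q_t^+(\tau-[Ax]_t)_++q_t^-([Ax]_t-\tau)_+\big)\,\mathrm dF_t(\tau):\ x\in C\Big\}.\tag{2.3}$$

Fix $N\ge1$, $K\ge0$, the efficiencies, and positive numbers $S,\bar q,r,R$. Let $\mathcal M_T$ be the class of instances with horizon $T$ and twice continuously differentiable $F_t$ for which
$$\sum_jS_j\le S,\qquad q_t\le\bar q,\qquad |F_t''|\le R,\qquad r\le q_tF_t'\le R\ \text{ on }X_t:=\{[Ax]_t:x\in C\}.\tag{2.4}$$
The dependence between hours is arbitrary. By strict convexity, the optimal tender of such an instance is unique. We write
$$\eta=\min_j\eta_j,\qquad\bar\eta=\max_j\eta_j,\qquad\alpha=2^{-(N-1)(K+1)}.$$
Constants may depend on the fixed parameters, but never on $T$, the number of units, their costs or the output limits.

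We need the optimality conditions. All constraints are affine and all costs are finite and convex, so multipliers exist ([9], sections 23 and 28). For arbitrary $F_t$ with finite means, $x\in C$ solves (2.3) if and only if there are *prices*
$$\pi_t\in\big[\,q_t^+-q_tF_t(\chi_t),\ q_t^+-q_tF_t(\chi_t-)\,\big]\tag{2.5}$$
such that $x$ maximizes $\pi^\top Ax-g(x)$ on $C$.

The last condition has the usual network form (cf. [10]). Take as nodes the hours $t$, the reservoir nodes $(j,t)$, one node for each quota, and a ground node $o$. Each variable takes its value from a node $v$ and delivers $\gamma$ times that value to a node $v'$:

| Variable | $v$ | $v'$ | $\gamma$ |
|---|---|---|---|
| $s_t^j$ | $(j,t)$ | $t$ | $1$ |
| $w_t^j$ | $t$ | $(j,t)$ | $\eta_j$ |
| $V_t^j$, $1\le t<T$ | $(j,t)$ | $(j,t+1)$ | $1$ |
| $y_t^i$ | quota $i$ if $y_t^i$ occurs in (2.1), otherwise $o$ | $t$ | $1$ |
| slack of an inequality quota $i$ | quota $i$ | $o$ | $1$ |

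A *potential* is a function $\Pi$ on the nodes with $\Pi_t=\pi_t$ and $\Pi_o=0$. To each variable $X$ attach the expression
$$(\gamma\Pi_{v'}-\Pi_v)X-\operatorname{cost}(X).\tag{2.6}$$
On $C$, the sum of these expressions differs from $\pi^\top Ax-g(x)$ by a constant. A feasible $x$ is a maximizer if and only if, for some potential, every variable maximizes (2.6) over its own interval.

## 3. Stability analysis of the model

Fix an instance in $\mathcal M_T$ with a solution $x$, tender $\chi$, prices $\pi$ and potential $\Pi$. Let $\hat F_t$ be arbitrary distribution functions with finite means. Let $\hat x,\hat\chi,\hat\pi,\hat\Pi$ be corresponding objects for (2.3) with $\hat F_t$ in place of $F_t$. Put
$$\varepsilon_t=\|\hat F_t-F_t\|_\infty,\qquad d=\hat\chi-\chi,\qquad u=\hat\Pi-\Pi .$$
From (2.4), (2.5) and the mean value theorem we obtain
$$u_t=e_t-r_td_t\quad\text{with } |e_t|\le\bar q\varepsilon_t,\ \ r\le r_t\le R,\qquad\text{and}\qquad |u_t|\le\bar q.\tag{3.1}$$

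We turn the difference of the two schedules into a flow. If $\hat X>X$, draw an arc $v\to v'$ with outflow $f^{\rm out}=\hat X-X$ and inflow $f^{\rm in}=\gamma f^{\rm out}$. If $\hat X<X$, draw an arc $v'\to v$ with $f^{\rm in}=X-\hat X$ and $f^{\rm out}=\gamma f^{\rm in}$. The net inflow is $d_t$ at hour $t$ and zero at reservoir and quota nodes.

Comparing the two maximizers of (2.6) gives $(\hat X-X)(\gamma u_{v'}-u_v)\ge0$. Hence
$$u_bf^{\rm in}\ge u_af^{\rm out}\qquad\text{on every arc }a\to b.\tag{3.2}$$
If $u_a>0$, it follows that $u_b\ge\eta u_a$, and that $u_b\ge u_a$ unless the arc comes from a pumping variable.

Let $U$ be a set of nodes on which $u>0$. Multiply the balance of each node in $U$ by its value of $u$ and add. Arcs entering $U$ contribute nonnegative terms, and by (3.2) so do arcs within $U$. Therefore
$$-\sum_{t\in U}u_td_t\ \le\sum_{a\to b,\ a\in U,\ b\notin U}u_af^{\rm out},\tag{3.3}$$
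where the left sum extends over the hours in $U$.

The main step is to find a set for which the right-hand side is small. We use a superlevel set of $u$ whose threshold varies in time. The threshold is lowered only where this brings one more reservoir into the set, which can happen at most $N$ times.

**PROPOSITION 3.1**

There is a constant $c_0>0$ such that for every $\theta\in(0,1]$ there is a set $U_0$ of hours with
$$\{t:u_t\ge\theta\}\subset U_0\subset\{t:u_t\ge c_0\theta^{1/\alpha}\},\qquad-\sum_{t\in U_0}u_td_t\le\frac1{4R}\sum_{t\in U_0}u_t^2 .$$

*Proof*

Let $\kappa=\eta^2/(1+8NRS)$. For $\theta_0\in(0,1]$ define
$$\theta_{k+1}=\kappa\theta_k^2\quad(0\le k\le N-2),\qquad\theta_N=\eta^2\theta_{N-1}.$$
Then $\theta_{k+1}\le\eta^2\theta_k$ for all $k<N$, and $\Psi(\theta_0):=\theta_N$ is a constant multiple of $\theta_0^{2^{N-1}}$. The $(K+1)$-fold iterate therefore satisfies $\eta\Psi^{K+1}(\theta)=c_0\theta^{1/\alpha}$ with a constant $c_0>0$.

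The $K+1$ intervals $[\eta\Psi^{l+1}(\theta),\eta\Psi^l(\theta))$, $l=0,\dots,K$, are disjoint. So we can choose $\theta_0=\Psi^l(\theta)$ such that
$$u_v\notin[\eta\theta_N,\eta\theta_0)\qquad\text{for every quota node }v.\tag{3.4}$$

Put $D_0=\{1,\dots,T\}$. For $k=0,\dots,N-1$ let
$$E_{k+1}=\{t\in D_k:\ u_{(j,t)}\ge\theta_{k+1}\text{ for at least }k+1\text{ plants }j\}.$$
Call the maximal intervals of consecutive hours in $E_{k+1}$ its *blocks*. A *seed* of a block is an hour $\tau$ in it with $u_\tau\ge\eta\theta_k$. Let $D_{k+1}$ be the union of the blocks that have a seed. Finally, put $k(t)=\max\{k:t\in D_k\}$, and let $U$ consist of

- the hours with $u_t\ge\eta\theta_{k(t)}$,
- the reservoir nodes with $u_{(j,t)}\ge\theta_{k(t)}$,
- the quota nodes with $u_v\ge\eta\theta_0$.

The set $U_0$ of hours in $U$ satisfies the two inclusions and contains all seeds.

If $(j,t)\notin U$ and $k=k(t)$, then at least $k$ other plants have a value of at least $\theta_k$ in hour $t$. Thus $k<N$, and
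$$u_{(j,t)}\ge\theta_{k+1}\quad\Longrightarrow\quad t\in E_{k+1}.\tag{3.5}$$

We now examine the arcs that start in $U$. None ends in $o$, since $u_o=0$. An arc from an hour to a quota node ends at a value of at least $\eta\theta_N$, hence in $U$ by (3.4). An arc from a quota node or a reservoir node to an hour ends in $U$ by (3.2).

Consider an arc $t\to(j,t)$ with $t\in U$, and let $k=k(t)$. Suppose that $(j,t)\notin U$. Since $u_{(j,t)}\ge\eta^2\theta_k\ge\theta_{k+1}$, (3.5) gives $t\in E_{k+1}$. Then $t$ is a seed, so $t\in D_{k+1}$, a contradiction.

Hence every arc leaving $U$ has the form $(j,t)\to(j,t')$ with $|t-t'|=1$. Let $k=k(t')$. From
$$\theta_{k(t)}\le u_{(j,t)}\le u_{(j,t')}<\theta_k$$
we get $t\in D_{k+1}$, whereas $t'\notin D_{k+1}$. So $t$ is an end point of a block of $D_{k+1}$, and $t'\notin E_{k+1}$. By (3.5), $u_{(j,t)}\le u_{(j,t')}<\theta_{k+1}$. In particular $k(t)\ge k+2$, so that $k\le N-2$ and $\theta_{k+1}=\kappa\theta_k^2$.

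Such an arc has $f^{\rm out}\le S_j$. The arcs assigned in this way to a block of $D_{k+1}$ with seed $\tau$ thus contribute at most
$$2S\kappa\theta_k^2\le 2S\kappa\eta^{-2}u_\tau^2\le\frac{u_\tau^2}{4NR}$$
to (3.3). For each $k$, an hour lies in at most one block. Summing over the blocks and over $k$ completes the proof. □

**THEOREM 3.2**

There is a constant $L$ such that, for every $T$, every instance in $\mathcal M_T$, all $\hat F_t$ as above and every $\varepsilon\ge0$,
$$\|\hat\chi-\chi\|_\infty+\|\hat\pi-\pi\|_\infty\le L\Big(\varepsilon^\alpha+\Big(\sum_{t=1}^T(\varepsilon_t-\varepsilon)_+^2\Big)^{1/2}\Big).\tag{3.6}$$
In particular, if $\varepsilon_t\le\varepsilon$ for all $t$, the left-hand side is at most $L\min\{\sqrt T\varepsilon,\varepsilon^\alpha\}$. Moreover, if $g_t^i(y)-\mu y^2/2$ is convex for some $\mu>0$, then $|\hat y_t^i-y_t^i|\le2\|\hat\pi-\pi\|_\infty/\mu$.

*Proof*

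By continuity we may assume $\varepsilon>0$. Put $z_t=(\varepsilon_t-\varepsilon)_+$ and $\theta=(2\bar q\varepsilon/c_0)^\alpha$. If $\theta>1$, then $u_t\le\bar q\theta$ by (3.1). Otherwise take $U_0$ from proposition 3.1. On $U_0$ we have $e_t\le u_t/2+\bar qz_t$, and so
$$-u_td_t=\frac{u_t(u_t-e_t)}{r_t}\ge\frac{u_t^2}{2R}-\frac{\bar q}{r}u_tz_t .$$
Summation over $U_0$, proposition 3.1 and the Cauchy–Schwarz inequality yield
$$\Big(\sum_{t\in U_0}u_t^2\Big)^{1/2}\le\frac{4R\bar q}{r}\|z\|_2 .$$
Outside $U_0$ we have $u_t<\theta$. This bounds $\max_tu_t$ as required.

Relations (3.1) and (3.2) are preserved when $u,d,e$ change sign and all arcs are reversed. The same bound therefore holds for $\max_t(-u_t)$. For the tenders, use $|d_t|\le(|u_t|+\bar q\varepsilon_t)/r$ and $\varepsilon_t\le\min\{\varepsilon,1\}+z_t\le\varepsilon^\alpha+z_t$. This proves (3.6). The bound with $\sqrt T$ follows by taking $\varepsilon=0$ there.

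For the last assertion, let $v$ be the node from which $y_t^i$ is taken. By (2.6), $\mu|\hat y_t^i-y_t^i|\le|u_t-u_v|$. This suffices unless $v$ is a quota node with $|u_v|>\|\hat\pi-\pi\|_\infty$. In that case (3.2) excludes either all arcs leaving $v$ or all arcs entering $v$. As the net inflow is zero, no arc meets $v$, and $\hat y_t^i=y_t^i$. □

*Remark 3.3*

The proof uses the densities only through the secant slopes $r_t$. If the lengths of the $X_t$ are uniformly bounded, the lower bound in (2.4) is needed only within a fixed distance of $\chi_t$. This is a uniform, hourly version of condition (3.6) in [7].

The next result shows that a loss of Lipschitz stability requires prices that are near zero or negative.

**PROPOSITION 3.4**

Suppose that an instance in $\mathcal M_T$ has prices $\pi_t\ge\bar q/\Gamma$ for all $t$, where $\Gamma\ge1$. If $\varepsilon_t\le\varepsilon$ for all $t$, then
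$$\|\hat\pi-\pi\|_\infty\le\bar q\,\Gamma^{K+1}\varepsilon,\qquad\|\hat\chi-\chi\|_\infty\le2\bar q\,\Gamma^{K+1}\varepsilon/r .$$

*Proof*

By (3.1) it suffices to treat the prices, and we may assume $0<\Gamma^{K+1}\varepsilon<1$. Choose $l\in\{0,\dots,K\}$ such that no quota node has its value of $u$ in $(\bar q\Gamma^l\varepsilon,\bar q\Gamma^{l+1}\varepsilon]$. With $\omega=\Gamma^{l+1}\varepsilon$ we have
$$\bar q\Gamma^l\varepsilon\le\omega\pi_t\le\bar q\omega\qquad\text{for all }t.\tag{3.7}$$
Let $U$ consist of the hours and reservoir nodes with $u_v>\max\{0,\omega\Pi_v\}$ and the quota nodes with $u_v>\bar q\omega$.

Storage variables have no costs. On an arc $a\to b$ arising from one of them, (2.6) therefore gives both $\hat\Pi_bf^{\rm in}\ge\hat\Pi_af^{\rm out}$ and $\Pi_bf^{\rm in}\le\Pi_af^{\rm out}$. So the inequality $\hat\Pi>(1+\omega)\Pi$ passes from $a$ to $b$, as does $u>0$. Thus no such arc leaves $U$. By (3.2), (3.7) and the choice of $l$, no other arc leaves $U$ either.

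Now (3.3) gives $\sum_{t\in U}u_td_t\ge0$. But an hour in $U$ has $u_t>\bar q\varepsilon\ge e_t$, and hence $d_t<0$. So $U$ contains no hour, and $u_t\le\bar q\omega$ for all $t$. For $-u$, repeat the argument with reversed arcs, along which the inequality $\hat\Pi<(1-\omega)\Pi$ propagates. □

*Remark 3.5*

Suppose that $q_t^-=0$, as in the first test series of [7], and that $q_tF_t'\ge r$ on $[\chi_t,\chi_t+\rho]$ for a fixed $\rho>0$. Then $\pi_t=q_t(1-F_t(\chi_t))\ge r\rho$, and proposition 3.4 applies.

## 4. Construction of worst-case instances

Throughout this section we assume
$$N\ge2,\qquad\bar\eta<1,\qquad\bar q\ge2,\qquad r\le1/10,\qquad R\ge1.\tag{4.1}$$
The last three conditions let us work with $q_t^+=q_t^-=1$ and normal demands of variance one. All generation costs will be zero.

Let $\Phi$ be the standard normal distribution function, and put $h(p)=\Phi^{-1}((1+p)/2)$. If the demand has mean vector $m$, condition (2.5) becomes
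$$m_t=[Ax]_t+h(\pi_t).\tag{4.2}$$
So any maximizer of $\pi^\top Ax$ on $C$ solves (2.3) for the means (4.2). The function $h$ is odd and increasing. On $[0,1/4]$ it is convex with $1\le h'\le2$. Furthermore, $h(1/2)-h(1/4)>1/4$ and $h(3/4)-h(1/2)>1/4$.

In all our examples $|\pi_t|\le3/4$ and $X_t$ has length at most $1/2$. Then $X_t\subset[m_t-2,m_t+2]$, and the instances belong to $\mathcal M_T$.

We describe systems by *timetables*. A timetable is a finite sequence of *ordinary* hours with weights $p_t>0$, together with a family of *jobs*. Each job belongs to a plant or to one of $K$ contracts. It has one *delivery hour* $t$ and some other hours, its *collection hours*, all of weight $\gamma p_t$. Here $\gamma=\eta_j$ for plant $j$ and $\gamma=1$ for a contract. The *span* of a job is the smallest interval containing its hours. We require:

(i) an hour occurs in at most two jobs, and not twice for the same plant or contract;

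(ii) the jobs of one plant have disjoint spans;

(iii) all hours in the jobs of one contract have the same weight.

A timetable defines a system as follows. Put $\sigma=\min\{S/(2N),\eta/4\}$, $S_j=2\sigma$ and $V_0^j=V_T^j=\sigma$. Plant $j$ may generate up to $\sigma$ in its delivery hours and pump up to $\sigma/\eta_j$ in its collection hours. A contract has an output in $[0,\sigma]$ in its delivery hours and in $[-\sigma,0]$ in its collection hours, and its outputs sum to zero.

Between two successive jobs of plant $j$ we insert two consecutive *service hours*. In one of them the plant may pump up to $\sigma/\eta_j$, and in the other it may generate up to $\sigma$. Pumping comes first if the later job has the larger delivery weight, and second otherwise. All remaining output limits are zero. Idle hours may be appended to reach a given horizon.

A schedule is *balanced* if the plants run at their limits in the service hours, and each job collects nonnegative amounts and delivers $\gamma$ times their sum, the delivery being at most $\sigma$. A price vector is *adapted* if, for some $\lambda>0$,

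- $\pi_t=\lambda p_t\le1/4$ in ordinary hours,
- $\pi_t>1/4$ in generating service hours,
- $\pi_t<0$ in pumping service hours.

**PROPOSITION 4.1**

Let $\pi$ be adapted.

(a) Every balanced schedule is feasible and maximizes $\pi^\top Ax$ on $C$. This remains true if prices are raised in hours whose only free variable is a pumping variable that the schedule leaves at zero.

(b) If there are no contract jobs and successive jobs of each plant have different delivery weights, then every maximizer is balanced.

*Proof*

Under a balanced schedule the stock equals $\sigma$ before and after each job, and stays in $[0,2\sigma]$ during it. Between the two service hours the reservoir is full if pumping comes first, and empty otherwise. So the schedule is feasible.

For each job of plant $j$, let $\Pi_{(j,t)}$ equal the price of its delivery hour, from the second hour of the preceding service pair to the first hour of the following pair. For the first and last jobs, extend this value to the ends of the horizon. Give each contract node the common price of its hours, and give unused plants and contracts the potential zero.

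The coefficients in (2.6) then vanish for all job variables and are positive for all service variables. For a stock variable the coefficient can be nonzero only between two service hours. There it is nonnegative if the reservoir is full and nonpositive if it is empty. Thus every variable maximizes (2.6). Raising prices as described leaves the revenue of our schedule unchanged and cannot increase that of any other. This proves (a).

Every maximizer must also maximize each expression (2.6) for this potential. In case (b) this fixes the service variables and the stocks between service hours. The stock is therefore $\sigma$ before and after each job, and the schedule is balanced. □

The extremal timetable is a tree. Along a chain in which two plants pass energy to each other, the weights decrease geometrically. The reservoirs allow such a chain to run until the weight has been squared, up to a constant factor. A further plant can then collect energy from many new chains that are run one after another. The parameter $J$ below is needed in section 5.

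**THEOREM 4.2**

Assume (4.1). There are constants $c,\varepsilon_0>0$ and $T_0\ge1$ with the following property. For $0<\varepsilon\le\varepsilon_0$, $J\in\mathbb N$ and $T\ge JT_0$ there are a system with horizon $T$, a vector $m$ of normal means, $M\le2\varepsilon^{2\alpha-2}$ disjoint groups of $J$ hours each, and a number
$$\Delta\ge c\min\{\varepsilon\sqrt{T/J},\ \varepsilon^\alpha\}$$
such that:

(a) If one hour is chosen from each group and the means of the chosen hours are lowered by $\varepsilon$, then the optimal tender of hour 1 rises by exactly $\Delta$.

(b) If $J=1$ and the means of all hours are lowered by $\varepsilon$, then the optimal tender of hour 1 rises by at least $c\min\{\sqrt T\varepsilon,\varepsilon^\alpha\}$.

All these instances belong to $\mathcal M_T$.

*Proof*

Put
$$B=\frac{4(N-1)(K+1)}{1-\bar\eta^2},\qquad\Lambda=\frac{2B}{\sigma}.$$
Let $0<\delta\le\delta_0$, where $\delta_0<\min\{1/4,\eta^2/\Lambda\}$ is a sufficiently small constant.

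*The tree.* We build levels $l=0,\dots,H$. Level $l$ consists of $M_l$ hours of weight $p_l$, with $M_0=1$ and $p_0=\delta$. In a *step* with a given plant or contract, every hour of level $l$ becomes the delivery hour of one job. The collection hours of this job are $M_{l+1}/M_l$ new hours, called its children.

For $2\le k\le N$, a *$k$-stage* consists of $2\nu+2$ steps with the plants $1,2,1,2,\dots,1,k$. In all steps but the last, each hour has one child. A stage starting with weight $p\le\delta$ ends with weight $p'=p(\eta_1\eta_2)^\nu\eta_1\eta_k$. We take the largest $\nu\ge0$ with $p'\ge\Lambda p^2$, so that
$$\Lambda p^2\le p'<\Lambda p^2/\eta^2 .$$
In the last step we take the smallest number of children for which the new level satisfies $M_lp_l^2\ge\delta^2$.

A *round* consists of an $N$-stage, an $(N-1)$-stage, and so on down to a $2$-stage. The tree consists of $K+1$ rounds. Rounds $i$ and $i+1$ are joined by one step with contract $i$, in which each hour has one child.

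By induction, $\delta^2\le M_lp_l^2\le2\delta^2$ on the first and last level of every stage. On the levels in between, $M_l$ is constant and $p_l$ shrinks by a factor of at most $\bar\eta$ per step. There are $(N-1)(K+1)$ stages, and every level belongs to a stage. Hence, with a constant $c_1$,
$$\sum_lM_lp_l^2\le B\delta^2,\qquad M_lp_l\ge\Lambda\delta^2,\qquad\delta^{1/\alpha}\le p_H\le c_1\delta^{1/\alpha}.\tag{4.3}$$
The middle inequality holds because $M_l\ge\delta^2/p^2$ and $p_l\ge\Lambda p^2$ throughout a stage that starts with weight $p$.

*The order in time.* The hours of each round form a forest. List the rounds one after another, each in depth-first order with parents before their children. The root is then hour 1.

Conditions (i) and (iii) are immediate. The spans of two plant jobs can meet only if they lie in the same round and one delivery hour descends from the other. Consider the upper of the two jobs. If it is not in the last step of a stage, its span is $\{t,t+1\}$. Among the jobs below it, this span meets only that of the next step, which uses another plant. If it is in the last step of a $k$-stage, all jobs below it in that round use plants with index less than $k$. This proves (ii).

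Now replace each hour of level $H$ by a group of $J$ consecutive copies, all of them collection hours of the same job. There are $M=M_H\le2\delta^{2-2/\alpha}$ groups. By (4.3) there are at most $JB\delta^2/p_H^2$ ordinary hours. Including service hours, the system therefore fits into the horizon if
$$3BJ\delta^{2-2/\alpha}\le T.\tag{4.4}$$

*The two solutions.* Let $x$ be the balanced schedule in which all jobs are idle. Let $\pi_t$ equal $a_l:=p_l/(4\delta)$ on level $l$, $1/2$ in generating service hours, $-1/2$ in pumping service hours and $0$ in appended hours. Define $m$ by (4.2). By proposition 4.1, $x$ is optimal for $m$.

For $0<\rho\le1$ put $h_l=h(a_l)-h(a_l-\rho p_l)$. Then $\rho p_l\le h_l\le2\rho p_l$, and $h_l$ is nonincreasing in $l$ by convexity. Let $\mathcal L=\{H\}$ in case (a) and $\mathcal L=\{0,\dots,H\}$ in case (b). Define
$$\varepsilon(\rho)=\sum_{l=0}^HM_lp_lh_l\Big/\sum_{l\in\mathcal L}M_lp_l .$$
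From (4.3) and $M_Hp_H^2\ge\delta^2$ we get $\rho p_H\le\varepsilon(\rho)\le2B\rho p_H$. Suppose that
$$\varepsilon\le\delta^{1/\alpha}.\tag{4.5}$$
By continuity we can then fix $\rho$ with $\varepsilon(\rho)=\varepsilon$, and this $\rho$ is at least $\varepsilon/(2Bp_H)$. Put
$$d_l=h_l-\varepsilon\mathbf 1_{\mathcal L}(l),\qquad W_l=\sum_{i\le l}M_ip_id_i,\qquad W_{-1}=0.$$
We have $W_H=0$ and $W_l\le2B\delta^2$. Also $W_l\ge0$: in case (a) only $d_H$ can be negative, and in case (b) the $d_l$ are nonincreasing with weighted sum zero.

Define $\hat x$ as follows. Each job with delivery hour on level $l$ delivers $W_l/(M_lp_l)$ and collects $W_l/(M_{l+1}p_{l+1})$ from each child. On level $H$ only the chosen copies are used. Service hours are operated as in $x$. By (4.3) each delivery is at most $2B/\Lambda=\sigma$, so $\hat x$ is balanced. In the hours used on level $l$, the tender changes by
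$$\frac{W_l-W_{l-1}}{M_lp_l}=d_l .$$

In these hours put $\hat\pi_t=a_l-\rho p_l$, which is a fixed positive multiple of $p_l$. In case (a), keep all other prices, including the higher price $a_H$ of the unused copies. In case (b), define the prices of service hours and appended hours by $h(\hat\pi_t)=h(\pi_t)-\varepsilon$. They remain adapted because $\varepsilon<1/4$.

By proposition 4.1(a), $\hat x$ maximizes $\hat\pi^\top Ax$ on $C$. In the hours used on level $l$, the means (4.2) change by $d_l-h_l=-\varepsilon\mathbf 1_{\mathcal L}(l)$. So $\hat x$ is optimal for exactly the means described in (a) or (b). The tender of hour 1 rises by $d_0$, which does not depend on the chosen copies. Since $\alpha\le1/2$, for small $\delta_0$ there is a constant $c_2>0$ with
$$d_0\ge\rho\delta-\varepsilon\ge\varepsilon\Big(\frac{\delta}{2Bp_H}-1\Big)\ge c_2\,\varepsilon\,\delta^{1-1/\alpha}.$$

*Choice of $\delta$.* Take
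$$\delta=\max\big\{\varepsilon^\alpha,\ (3BJ/T)^{\alpha/(2-2\alpha)}\big\}.$$
Then (4.4) and (4.5) hold, and $\delta\le\delta_0$ if $\varepsilon_0$ is small and $T_0$ is large. Moreover, $M\le2\varepsilon^{2\alpha-2}$ and $\varepsilon\delta^{1-1/\alpha}=\min\{\varepsilon^\alpha,\varepsilon\sqrt{T/(3BJ)}\}$. □

*Remark 4.3*

A shift of the mean by $\varepsilon$ changes $F_t$ by less than $\varepsilon$. Thus part (b) shows that both terms in the minimum of theorem 3.2 are sharp, already for a parallel shift of the load curve. No plant in the construction can pump and generate in the same hour. The lower bound therefore persists if simultaneous operation is excluded by Boolean variables.

Theorem 3.2 makes no assertion about the schedules of the individual storage plants, which are part of the solution sets studied in [7]. For these there is no uniform modulus of continuity at all. The reason is the familiar growth of products of gains along a path (cf. [4]).

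**PROPOSITION 4.4**

Assume (4.1), and let $T\ge6$ and $\ell=\lfloor T/6\rfloor$. There is a system using only two plants, and there are marginals $F_t^\rho$ $(0\le\rho\le1)$, such that the resulting instances lie in $\mathcal M_T$, have unique solutions $x^\rho$, and satisfy
$$\|x^\rho-x^0\|_\infty\ge\rho\sigma,\qquad\sum_t\|F_t^\rho-F_t^0\|_\infty\le\rho\sigma\bar\eta^{\,\ell}.$$

*Proof*

Take ordinary hours $-\ell,\dots,\ell$, with $p_0=1$. Each pair of neighbours forms a job, whose delivery hour is the one farther from $0$. Assign these jobs alternately to plants 1 and 2. This determines the weights, and successive jobs of a plant have different delivery weights. Including service hours, the length is $6\ell-3$.

Let $x^\rho$ be the balanced schedule that collects $\rho\sigma$ in hour $0$ for the right chain and $(1-\rho)\sigma$ for the left chain, and passes everything on to the hours $\pm\ell$. Fix an adapted $\pi$ with $\|\pi\|_\infty\le1/2$ and define the means by (4.2). They depend on $\rho$ only in the hours $\pm\ell$, where they move by at most $\rho\sigma\bar\eta^{\,\ell}$. Since $\Phi'<1/2$, both inequalities follow.

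Any solution has the tender of $x^\rho$, hence the prices $\pi$, and is balanced by proposition 4.1(b). A balanced schedule is determined by its tender, starting from the hours $\pm\ell$ and moving inwards. So $x^\rho$ is the only solution. □

*Remark 4.5*

The asymptotic analysis in [7] rests on a local bound $d_H\le L\sum_t\|\hat F_t-F_t\|_\infty$ for the Hausdorff distance of solution sets. By proposition 4.4, the best constant $L$ valid for all small perturbations can be as large as $\bar\eta^{-\lfloor T/6\rfloor}$.

## 5. Estimation and minimax rates

Let $n$ independent copies of the demand vector be given, and let $F_t^{(n)}$ be the empirical marginals. Fix $\beta>0$ and a symmetric probability density $k$ with finite variance. As in [7], we use the kernel estimates
$$\hat F_t^{(n)}(\tau)=\int_{\mathbb R} F_t^{(n)}(\tau-b_nv)\,k(v)\,\mathrm dv,\qquad0\le b_n\le\beta n^{-1/4}.$$
The smoothing parameter may depend on $t$, and $b_n=0$ gives the empirical marginals. Constants may now also depend on $k$ and $\beta$.

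Put $\zeta_t=\|F_t^{(n)}-F_t\|_\infty$. Convolution with $k$ does not increase the uniform norm, so Taylor's formula gives (cf. [7], proposition 3.1)
$$\|\hat F_t^{(n)}-F_t\|_\infty\le\zeta_t+c_3n^{-1/2}.\tag{5.1}$$
The Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [8] states that $P(\zeta_t>v)\le2e^{-2nv^2}$ for $v>0$. By integration,
$$\mathbb E(\zeta_t-v)_+^2\le n^{-1}e^{-2nv^2}\qquad(v\ge0).\tag{5.2}$$
Define
$$\mathcal E(n,T)=\min\Big\{1,\ \sqrt{\frac Tn},\ \Big(\frac{\log(2+Tn^{\alpha-1})}{n}\Big)^{\alpha/2}\Big\}.$$

**THEOREM 5.1**

There are positive constants $c_4,c_5,T_1$ such that:

(a) For all $n,T$ and every instance in $\mathcal M_T$, any measurable choice of optimal tenders $\hat\chi$ and prices $\hat\pi$ for the kernel estimates satisfies
$$\mathbb E\big[\|\hat\chi-\chi\|_\infty+\|\hat\pi-\pi\|_\infty\big]\le c_4\,\mathcal E(n,T).$$

(b) Assume (4.1). For all $n$ and all $T\ge T_1$ there is a system, known to the estimator, with the following property. For every estimator $\tilde\chi_1$ there is a nondegenerate normal demand distribution, giving an instance in $\mathcal M_T$, under which
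$$\mathbb E|\tilde\chi_1-\chi_1|\ge c_5\,\mathcal E(n,T).$$

(c) If in addition $T\ge n^2$, the distributions in (b) can be taken to have independent hours.

*Proof*

Write $Y=Tn^{\alpha-1}$. Apply (3.6) with $\varepsilon=v+c_3n^{-1/2}$. By (5.1) and (5.2), the expectation in (a) is at most
$$L\big((v+c_3n^{-1/2})^\alpha+\sqrt{T/n}\,e^{-nv^2}\big).$$
For $2nv^2=\log(2+Y)$ the second summand is at most $n^{-\alpha/2}$. This gives the third term of $\mathcal E$. The choices $\varepsilon=1$ and $\varepsilon=0$ in (3.6) give the other two.

For (b) and (c) we use the standard comparison of one distribution with a mixture (cf. [15], chapter 2). Let $T_1\ge\max\{2,T_0\}$, and apply theorem 4.2(a) with $J=\max\{1,\lfloor Y/T_0\rfloor\}$ and
$$\varepsilon^2=\min\Big\{\varepsilon_0^2,\frac{\log(1+J)}{2n}\Big\}\ \text{ for (b)},\qquad\varepsilon^2=\min\Big\{\varepsilon_0^2,\frac{\alpha\log T}{2n}\Big\}\ \text{ for (c)}.$$
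In both cases $\varepsilon^2$ is at least a constant multiple of $\min\{1,\log(2+Y)/n\}$. In particular, $n\varepsilon^2$ is bounded away from zero. If $J>1$, then $T/J\ge n^{1-\alpha}$ and
$$\varepsilon\sqrt{T/J}\ge\varepsilon^\alpha(\varepsilon\sqrt n)^{1-\alpha}.$$
So, whether $J=1$ or not, $\Delta$ is at least a constant multiple of $\mathcal E(n,T)$.

Let $P_0$ be the law of the sample for the mean vector $m$, and let $\chi_1^0$ be the corresponding optimal tender. Let $Z$ be the density, with respect to $P_0$, of a mixture of the alternatives in theorem 4.2(a). We show below that the covariance and the mixture can be chosen with $\mathbb E_0Z^2\le2$. Then $\mathbb E_0\min\{1,Z\}=1-\frac12\mathbb E_0|Z-1|\ge\frac12$, and
$$\mathbb E_0|\tilde\chi_1-\chi_1^0|+\mathbb E_0\big[Z\,|\tilde\chi_1-\chi_1^0-\Delta|\big]\ge\Delta/2 .$$
Thus the error is at least $\Delta/4$ under $P_0$ or under one of the alternatives.

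For (b), let class $i$ consist of the $i$th hours of all $M$ groups. Give the demands correlation $1/2$ within each class, and correlation zero otherwise. Alternative $i$ lowers the means of class $i$. Under $P_0$, the $J$ likelihood ratios are independent, with mean one and second moment
$$\exp\Big(\frac{2M}{M+1}\,n\varepsilon^2\Big)\le1+J.$$
Their average $Z$ therefore satisfies $\mathbb E_0Z^2\le2$.

For (c), let the hours be independent. Choose one hour from each group, uniformly and independently. Then
$$\mathbb E_0Z^2=\Big(1+\frac{e^{n\varepsilon^2}-1}{J}\Big)^M\le\exp\big(MT^{\alpha/2}/J\big).$$
Here $M=O(n^{1-\alpha})$ and $J\ge Y/(2T_0)$. Since $n^2\le T$, the exponent is $O(n^{2-2\alpha}T^{\alpha/2-1})=O(T^{-\alpha/2})$. It is below $\log2$ if $T_1$ is large. □

*Remark 5.2*

For $n^2\le T\le e^n$ and large $T$, the minimax error under (4.1) has the order $(\log T/n)^{\alpha/2}$. Without quotas, the exponent is $1/4$ for two lossy plants, $1/8$ for three and $1/32$ for five. With a single plant, part (a) gives the bound $O(\sqrt{\log T/n})$. By proposition 3.4, the same bound holds for any number of plants under a fixed positive price floor.

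*Remark 5.3*

For fixed $T$ and $n\to\infty$, the term $\sqrt{T/n}$ is the smallest one in $\mathcal E(n,T)$, in agreement with [7]. The new regime begins when $T$ is of order $n^{1-\alpha}$. Our lower bounds thus make no claim about the particular 24-hour data of [7]. They also rely on output limits that vary in time. The upper bounds cover constant limits as well, but we have not determined whether $\alpha$ remains sharp under that restriction.
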